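\documentclass[11pt]{article}
\usepackage{times,amsmath,amsfonts,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\def\eps{\varepsilon}
\def\Ex{\operatorname{\mathbb{E}}}
\def\Pr{\operatorname{\mathbb{P}}}
\def\Var{\operatorname{Var}}
\def\RE{\mathrm{RE}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\Fh{\hat F_n}
\def\Fe{\hat F_n^{\mathrm{emp}}}
\def\ph{\hat\varphi_n}

\begin{document}

\title{On the superiority of log-concave estimators of tail probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
The distribution function of the univariate log-concave maximum likelihood estimator is compared with the empirical distribution function at points where the expected number $k_n$ of observations in the tail diverges. For arbitrary log-concave densities, the ratio of their variances is at most $1+o(1)$. If the tail is of exponential or uniform type, with a log-density that is locally affine up to $o(k_n^{-1/2})$, then the ratio of the mean squared errors converges to a constant strictly below one. If the log-density has a locally constant and sufficiently strong curvature, this ratio tends to one from below at an explicit rate. The two cases cover all generalized Pareto tails with index in $[-1,0]$, and Gaussian tails when $k_n/(\log n)^2$ tends to $0$ or to $\infty$. The main tool is a second moment inequality for excursions of integrated Brownian motion, derived from the persistence exponent $1/4$.

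\paragraph{AMS subject classification:} 62G05, 62G20, 62G32, 60G15

\paragraph{Key words:} Excursion, integrated Brownian motion, persistence exponent, Pickands estimator, relative efficiency.

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent with distribution $P$, distribution function $F$ and density $f=e^\varphi$, where $\varphi:\R\to[-\infty,\infty)$ is concave. The log-concave maximum likelihood estimator $\hat f_n=\exp(\ph)$ of Walther (2002) and Pal et al.\ (2007) yields an estimator $\Fh$ of $F$ without tuning parameters. We ask whether $\Fh$ is more accurate than the empirical distribution function $\Fe$ in the tails, where data are scarce.

M\"uller and Rufibach (2009) gave an affirmative answer by simulation. For generalized Pareto samples with index $\gamma\in[-1,0]$, quantiles and tail index estimators computed from $\Fh$ had smaller mean squared errors than their empirical versions. Theoretical work has taken other directions. D\"umbgen and Rufibach (2009) proved that $\Fh-\Fe=o_{\rm p}(n^{-1/2})$ on compact intervals where $\varphi$ is smooth and strongly concave. For log-affine $f$, Kim et al.\ (2018) bounded the uniform error of $\Fh$ by a multiple of that of $\Fe$. Prompted by the simulations, Ryter and D\"umbgen (2024) established consistency properties of $\ph$ and $\ph'$ far into the tails. Their paper is the starting point of this one. None of these results shows that anything is gained by using $\Fh$.

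We prove that there is a gain for every $\gamma\in[-1,0]$. Our main result concerns exponential and uniform tails, where the mean squared error shrinks by a constant factor. This is not a general feature of shape constraints. The least concave majorant of Brownian motion, which is the corresponding limit for Grenander's estimator, has second moment $3/2$ at time one (see the density in Carolan and Dykstra, 2001). Monotonicity therefore does harm in a uniform tail.

The difference is explained by the behaviour between two kinks of the fit. We show that a gain results if a positivity constraint inflates a certain Gaussian second moment by a factor below $2$. For Grenander's estimator this factor is $3$, the dimension of the Bessel bridge. For $\Fh$ we deduce that it is below $2$ from the persistence exponent $1/4$ of integrated Brownian motion (McKean, 1963; Sinai, 1992).

Our limit processes are relatives of the invelopes of Groeneboom et al.\ (2001), Balabdaoui et al.\ (2009) and Chen and Wellner (2016). Integrated Brownian motion conditioned to be positive was constructed by Groeneboom et al.\ (1999), and its excursion appears in B\"ar et al.\ (2023). Second order gains over $\Fe$ by linear smoothing go back to Reiss (1981) and Golubev and Levit (1996).

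Section~\ref{sec:main} states the results, Section~\ref{sec:aux} develops the tools, and Section~\ref{sec:proofs} completes the proofs. The inequality for excursions in Section~\ref{subsec:exc} can be read on its own.

\section{Main results}
\label{sec:main}

We write $\varphi'$ for the right derivative. For $x$ with $0<F(x)<1$ put
\[
 k_n(x):=nF(x)(1-F(x)),\qquad \sigma(x):=F(x)(1-F(x))/f(x).
\]
Thus $\Var(n\Fe(x))=k_n(x)$, and $\sigma(x)$ is the natural length scale at $x$. With $\omega(x,h):=2\varphi(x)-\varphi(x-h)-\varphi(x+h)$, let
\[
 h_n(x):=\max\{h\in(0,\sigma(x)/2]: nf(x)h\,\omega(x,h)^2\le1\},\qquad m_n(x):=nf(x)h_n(x).
\]
The bandwidth $h_n(x)$ balances curvature against noise, like the local modulus of Cai et al.\ (2013).

Throughout, $(x_n)_n$ is a sequence with
\[
 k_n:=k_n(x_n)\to\infty ,
\]
and $\sigma_n,h_n,m_n$ denote the values at $x_n$. The log-concave density $f$ may depend on $n$. The first result needs no further assumption.

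\begin{Theorem}
\label{thm:all}
There is a universal constant $c>0$ such that for all large $n$,
\[
 c\,m_n\ \le\ n^2\Var\bigl(\Fh(x_n)-\Fe(x_n)\bigr)\ \le\ n^2\Ex\bigl(\Fh(x_n)-\Fe(x_n)\bigr)^2\ \le\ m_n/c .
\]
Moreover,
\[
 \frac{\Var\Fh(x_n)}{\Var\Fe(x_n)}\ \le\ 1-c\,\frac{m_n}{k_n}+o(1).
\]
\end{Theorem}

So either the two estimators are asymptotically equivalent, or, along a subsequence, $\Fh$ has a smaller variance by a constant factor. Unlike $\Fe$, however, $\Fh$ is biased. The relevant quantity is therefore
\[
 \RE_n:=\frac{\Ex\bigl(\Fh(x_n)-F(x_n)\bigr)^2}{\Ex\bigl(\Fe(x_n)-F(x_n)\bigr)^2}.
\]
We treat flat and curved tails separately.

\begin{Theorem}
\label{thm:flat}
Let $\gamma\in\{-1,0\}$. Suppose that $F(x_n)\to1$, $\sigma_n\varphi'(x_n)\to-(1+\gamma)$ and
\[
 \sqrt{k_n}\,\bigl(\varphi(x_n+t\sigma_n)-\varphi(x_n)-t\sigma_n\varphi'(x_n)\bigr)\to0\quad\text{whenever } 1+\gamma t>0 .
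\]
Then $\RE_n$ converges to a constant $\vartheta_\gamma$ which depends only on $\gamma$, and $\vartheta_\gamma<1$.
\end{Theorem}

\begin{Theorem}
\label{thm:curved}
Suppose that there are numbers $c_n>0$ with $R_n:=k_nc_n^2\sigma_n^4\to\infty$ and
\begin{equation}
\label{eq:C}
 \varphi'(x_n+t_n)-\varphi'(x_n)=-(1+o(1))\,c_nt_n\quad\text{whenever } t_n=o(\sigma_n).
\end{equation}
Then $\RE_n=1-(\kappa+o(1))R_n^{-1/5}$ with a universal constant $\kappa>0$.
\end{Theorem}

\begin{Example}
\label{ex:gpd}
Let $1-F(x)=(1+\gamma x)_+^{-1/\gamma}$, $x\ge0$, be the generalized Pareto tail with a fixed index $\gamma\in[-1,0]$, and let $F(x_n)\to1$. For the uniform ($\gamma=-1$) and the exponential ($\gamma=0$) distribution, Theorem~\ref{thm:flat} applies. For $-1<\gamma<0$, Theorem~\ref{thm:curved} applies with $R_n\sim\gamma^2(1+\gamma)^2k_n$. Hence for each $\gamma\in[-1,0]$ there is a $K$ such that $\Fh(x)$ has strictly smaller mean squared error than $\Fe(x)$ whenever $K/n\le1-F(x)\le1/K$.
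\end{Example}

\begin{Example}
Let $P$ be standard Gaussian and $x_n\to\infty$. Then $c_n=1$ and $R_n\sim k_n/(2\log(n/k_n))^2$. So $\RE_n\to\vartheta_0<1$ if $k_n/(\log n)^2\to0$, and Theorem~\ref{thm:curved} applies if $k_n/(\log n)^2\to\infty$. For gamma distributions with shape parameter above one, the dividing order is $(\log n)^4$. For the logistic distribution it is $n^{2/3}$.

When $k_n$ is exactly of the dividing order, Theorem~\ref{thm:all} still reduces the variance by a constant factor. We conjecture the same for the mean squared error, but have not proved it.
\end{Example}

The gain passes to the statistics simulated by M\"uller and Rufibach (2009).

\begin{Corollary}
\label{cor}
{\bf (a)} Theorems~\ref{thm:flat} and~\ref{thm:curved} remain true if $\RE_n$ is the ratio of the risks of the $F(x_n)$-quantiles of $\Fh$ and of $\Fe$ under the loss $\min\{(x-x_n)^2,\sigma_n^2\}$.

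\noindent
{\bf (b)} In Example~\ref{ex:gpd}, let $-1<\gamma<0$, $p_n\to0$ and $np_n\to\infty$. For a distribution function $G$, let $\hat\gamma(G)$ be Pickands' estimator
\[
 \log_2\frac{G^{-1}(1-p_n)-G^{-1}(1-2p_n)}{G^{-1}(1-2p_n)-G^{-1}(1-4p_n)},
\]
truncated to $[-1,0]$. Then, with $b:=2^{-\gamma}$,
\[
 \frac{\Ex(\hat\gamma(\Fh)-\gamma)^2}{\Ex(\hat\gamma(\Fe)-\gamma)^2}
 =1-\frac{4+2^{4/5}(1+b)^2+2^{-2/5}b^2}{2+b^2}\cdot\frac{\kappa+o(1)}{(\gamma^2(1+\gamma)^2np_n)^{1/5}} .
\]
\end{Corollary}

\section{Auxiliary results}
\label{sec:aux}

We write $\|\cdot\|_p$ for the $L^p$-norm of a random variable, where $p\ge2$ is arbitrary. Unless stated otherwise, $C$ is a universal constant and $C_p$ depends only on $p$. Their values may change from line to line. The integral of $g$ with respect to a measure $\nu$ is $\nu(g)$.

\subsection{Basic facts about $f$ and $\hat f_n$}

Since $F$ and $1-F$ are log-concave, $-F\le\sigma\varphi'\le1-F$. Hence $|\varphi'|\le1/\sigma$, $|\sigma'|\le1$ and $|(\log k_n)'|\le1/\sigma$. Consequently,
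\begin{equation}
\label{eq:local}
 \frac{f(t)}{f(y)},\ \frac{\sigma(t)}{\sigma(y)},\ \frac{k_n(t)}{k_n(y)}\ \in\ [1/2,2]\quad\text{if } |t-y|\le\sigma(y)/2 .
\end{equation}
It follows that $\omega(y,h)\le4h/\sigma(y)$ for $h\le\sigma(y)/2$, and so
\begin{equation}
\label{eq:mk}
 (k_n(y)/4)^{2/3}\le m_n(y)\le k_n(y)/2\quad\text{if } k_n(y)\ge4 .
\end{equation}

Put $\Lambda:=nP$, $M:=\sum_i\delta_{X_i}-\Lambda$, $\rho:=\hat f_n/f-1$ and
\[
 Z:=n(\Fe-F),\qquad D:=n(\Fe-\Fh),\qquad \bar D(x):=\int_{-\infty}^xD(t)\,\d t .
\]
Then $n(\Fh-F)=Z-D$, so that
\begin{equation}
\label{eq:RE}
 k_n(1-\RE_n)=2\Ex Z(x_n)D(x_n)-\Ex D(x_n)^2 .
\end{equation}

The \emph{knots} are the two extreme observations and the kinks of the piecewise affine function $\ph$. All of them are observations. By Theorem~2.4 and Corollary~2.5 of D\"umbgen and Rufibach (2009), $\bar D\ge0$, with equality at the knots and outside the range of the data, and $D(a),-D(a-)\in[0,1]$ at each knot $a$.

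Let $a<b$ be consecutive knots. Then $\ph-\varphi$ and $\rho$ are convex on $[a,b]$. Put $\tilde M:=M|_{(a,b)}+D(a)\delta_a-D(b-)\delta_b$. The second derivative of $\bar D1_{[a,b]}$ is $\tilde M-\rho\Lambda|_{[a,b]}$, whence
\begin{equation}
\label{eq:char}
 \int_a^bq\rho\,\d\Lambda=\tilde M(q)-\int_a^b\bar D\,\d q'\le\tilde M(q)\quad\text{for convex } q:\R\to\R .
\end{equation}

We also need a maximal inequality. Let $\mathcal G$ be a class of functions $q1_I$, with $q$ affine and $I$ an interval. Suppose that its envelope $G$ satisfies $\Lambda(G^p)\le C_p\nu$ for all $p$, where $\nu\ge1/C$. Since $\mathcal G$ is a VC-subgraph class, Theorem~2.14.1 of van der Vaart and Wellner (1996) and Rosenthal's inequality give
\begin{equation}
\label{eq:max}
 \bigl\|\sup\nolimits_{g\in\mathcal G}|M(g)|\bigr\|_p\le C_p\sqrt\nu .
\end{equation}

\subsection{Moment inequalities}

The next proof combines the truncated first moments of Ryter and D\"umbgen (2024) with the piecewise affine ``caricatures'' of D\"umbgen and Rufibach (2009).

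\begin{Proposition}
\label{prop:affine}
Suppose that $1/4\le f/f(z)\le4$ on $[z-d,z+d]$ and $\nu:=nf(z)d\ge1/26$. Let $E$ be the event that $\ph$ is finite and affine on this interval. Then $\|\rho(z)1_E\|_p\le C_p\nu^{-1/2}$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Let $\|\cdot\|_{I,p}$ be the norm of $L^p(P(\cdot\,|I))$. For affine $q$ and intervals $I\subset I'$ with $P(I')\le2P(I)$,
\begin{equation}
\label{eq:norms}
 \|q\|_{I',p}\le C_p\|q\|_{I,1}.
\end{equation}
Indeed, a standardized log-concave density is bounded by one and has $p$-th absolute moment at most $C_p$ (Lov\'asz and Vempala, 2007). So $\|q\|_{I',p}\le C_p\|q\|_{I',2}$, and $|q|\ge\|q\|_{I',2}/C$ with $P(\cdot\,|I')$-probability at least $3/4$.

Let $\xi$ be the smallest number such that
\[
 |M(q1_I)|\le\xi\,\nu^{-1/4}\Lambda(I)^{3/4}\|q\|_{I,2}
\]
for all affine $q$ and all intervals $I$ of length at least $d$ with one endpoint $z$. Consider those $I$ on one side of $z$ with $2^j\le4\Lambda(I)/\nu\le2^{j+1}$, $j\ge0$, and let $I'$ be their union. By \eqref{eq:norms}, the functions $q1_I/\|q\|_{I,2}$ have the envelope $C(1+|q_*|)1_{I'}$, where $q_*$ is the identity standardized under $P(\cdot\,|I')$. By \eqref{eq:max}, they contribute at most $C_p2^{-j/4}$ to $\|\xi\|_p$. Thus $\|\xi\|_p\le C_p$.

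It remains to show that $|\rho(z)|\le C\xi\nu^{-1/2}$ on $E$. Let $a\le z-d$ and $b\ge z+d$ be the knots next to $z$. If $\rho(z)>0$, then $\rho\ge\rho(z)$ on one side of $z$, say on $[z,b]$. The claim follows from \eqref{eq:char} with $q(t)=(t-z)^+$ and from \eqref{eq:norms}.

Now let $\rho(z)=-\eta<0$. Let $q$ be affine on either side of $z$, with $q(z)=-1$ and $q=0$ at both endpoints of $\{t\in[a,b]:\rho(t)\le0\}$. Then $q$ is convex, and convexity of $\rho$ gives $q\rho\ge\eta q^2$ on $[a,b]$. By \eqref{e:dummy}\footnotemark[0]
\end{proof}

\end{document}

The text above broke off inside a proof. The complete paper follows.

\documentclass[11pt]{article}
\usepackage{times,amsmath,amsfonts,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\def\eps{\varepsilon}
\def\Ex{\operatorname{\mathbb{E}}}
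\def\Pr{\operatorname{\mathbb{P}}}
\def\Var{\operatorname{Var}}
\def\RE{\mathrm{RE}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\Fh{\hat F_n}
\def\Fe{\hat F_n^{\mathrm{emp}}}
\def\ph{\hat\varphi_n}

\begin{document}

\title{On the superiority of log-concave estimators of tail probabilities}
\author{}
\maketitle

\paragraph{Abstract.}
The distribution function of the univariate log-concave maximum likelihood estimator is compared with the empirical distribution function at points where the expected number $k_n$ of observations in the tail diverges. For arbitrary log-concave densities, the ratio of their variances is at most $1+o(1)$. If the tail is of exponential or uniform type, with a log-density that is locally affine up to $o(k_n^{-1/2})$, then the ratio of the mean squared errors converges to a constant strictly below one. If the log-density has a locally constant and sufficiently strong curvature, this ratio tends to one from below at an explicit rate. The two cases cover all generalized Pareto tails with index in $[-1,0]$, and Gaussian tails when $k_n/(\log n)^2$ tends to $0$ or to $\infty$. The main tool is a second moment inequality for excursions of integrated Brownian motion, derived from the persistence exponent $1/4$.

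\paragraph{AMS subject classification:} 62G05, 62G20, 62G32, 60G15

\paragraph{Key words:} Excursion, integrated Brownian motion, persistence exponent, Pickands estimator, relative efficiency.

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent with distribution $P$, distribution function $F$ and density $f=e^\varphi$, where $\varphi:\R\to[-\infty,\infty)$ is concave. The log-concave maximum likelihood estimator $\hat f_n=\exp(\ph)$ of Walther (2002) and Pal et al.\ (2007) yields an estimator $\Fh$ of $F$ without tuning parameters. We ask whether $\Fh$ is more accurate than the empirical distribution function $\Fe$ in the tails, where data are scarce.

M\"uller and Rufibach (2009) gave an affirmative answer by simulation. For generalized Pareto samples with index $\gamma\in[-1,0]$, quantiles and tail index estimators computed from $\Fh$ had smaller mean squared errors than their empirical versions. Theoretical work has taken other directions. D\"umbgen and Rufibach (2009) proved that $\Fh-\Fe=o_{\rm p}(n^{-1/2})$ on compact intervals where $\varphi$ is smooth and strongly concave. For log-affine $f$, Kim et al.\ (2018) bounded the uniform error of $\Fh$ by a multiple of that of $\Fe$. Prompted by the simulations, Ryter and D\"umbgen (2024) established consistency properties of $\ph$ and $\ph'$ far into the tails. Their paper is the starting point of this one. None of these results shows that anything is gained by using $\Fh$.

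We prove that there is an asymptotic gain for every $\gamma\in[-1,0]$. Our main result concerns exponential and uniform tails, where the mean squared error shrinks by a constant factor. This is not a general feature of shape constraints. The least concave majorant of Brownian motion, which is the corresponding limit for Grenander's estimator, has second moment $3/2$ at time one (see the density in Carolan and Dykstra, 2001). Monotonicity therefore does harm in a uniform tail.

The difference lies in the behaviour between two kinks of the fit. We show that a gain results if a positivity constraint inflates a certain Gaussian second moment by a factor below $2$. For Grenander's estimator this factor is $3$, the dimension of the Bessel bridge. For $\Fh$ we deduce that it is below $2$ from the persistence exponent $1/4$ of integrated Brownian motion (McKean, 1963; Sinai, 1992).

Our limit processes are relatives of the invelopes of Groeneboom et al.\ (2001), Balabdaoui et al.\ (2009) and Chen and Wellner (2016). Integrated Brownian motion conditioned to be positive was constructed by Groeneboom et al.\ (1999), and its excursion appears in B\"ar et al.\ (2023). Second order gains over $\Fe$ by linear smoothing go back to Reiss (1981) and Golubev and Levit (1996).

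Section~\ref{sec:main} states the results, Section~\ref{sec:aux} develops the tools, and Section~\ref{sec:proofs} completes the proofs. The inequality for excursions in Section~\ref{subsec:exc} can be read on its own.

\section{Main results}
\label{sec:main}

We write $\varphi'$ for the right derivative. For $x$ with $0<F(x)<1$ put
\[
 k_n(x):=nF(x)(1-F(x)),\qquad \sigma(x):=F(x)(1-F(x))/f(x).
\]
Thus $\Var(n\Fe(x))=k_n(x)$, and $\sigma(x)$ is the natural length scale at $x$. With $\omega(x,h):=2\varphi(x)-\varphi(x-h)-\varphi(x+h)$, let
\[
 h_n(x):=\max\{h\in(0,\sigma(x)/2]: nf(x)h\,\omega(x,h)^2\le1\},\qquad m_n(x):=nf(x)h_n(x).
\]
The bandwidth $h_n(x)$ balances curvature against noise, like the local modulus of Cai et al.\ (2013).

Throughout, $(x_n)_n$ is a sequence with
\[
 k_n:=k_n(x_n)\to\infty ,
\]
and $\sigma_n,h_n,m_n$ denote the values at $x_n$. The log-concave density $f$ may depend on $n$. The first result needs no further assumption.

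\begin{Theorem}
\label{thm:all}
There is a universal constant $c>0$ such that for all large $n$,
\[
 c\,m_n\ \le\ n^2\Var\bigl(\Fh(x_n)-\Fe(x_n)\bigr)\ \le\ n^2\Ex\bigl(\Fh(x_n)-\Fe(x_n)\bigr)^2\ \le\ m_n/c .
\]
Moreover,
\[
 \frac{\Var\Fh(x_n)}{\Var\Fe(x_n)}\ \le\ 1-c\,\frac{m_n}{k_n}+o(1).
\]
\end{Theorem}

So either the two estimators are asymptotically equivalent, or, along a subsequence, $\Fh$ has a smaller variance by a constant factor. Unlike $\Fe$, however, $\Fh$ is biased. The relevant quantity is therefore
\[
 \RE_n:=\frac{\Ex\bigl(\Fh(x_n)-F(x_n)\bigr)^2}{\Ex\bigl(\Fe(x_n)-F(x_n)\bigr)^2}.
\]
We treat flat and curved tails separately.

\begin{Theorem}
\label{thm:flat}
Let $\gamma\in\{-1,0\}$. Suppose that $F(x_n)\to1$, $\sigma_n\varphi'(x_n)\to-(1+\gamma)$ and
\[
 \sqrt{k_n}\,\bigl(\varphi(x_n+t\sigma_n)-\varphi(x_n)-t\sigma_n\varphi'(x_n)\bigr)\to0\quad\text{whenever } 1+\gamma t>0 .
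\]
Then $\RE_n$ converges to a constant $\vartheta_\gamma$ which depends only on $\gamma$, and $\vartheta_\gamma<1$.
\end{Theorem}

\begin{Theorem}
\label{thm:curved}
Suppose that there are numbers $c_n>0$ with $R_n:=k_nc_n^2\sigma_n^4\to\infty$ and
\begin{equation}
\label{eq:C}
 \varphi'(x_n+t_n)-\varphi'(x_n)=-(1+o(1))\,c_nt_n\quad\text{whenever } t_n=o(\sigma_n).
\end{equation}
Then $\RE_n=1-(\kappa+o(1))R_n^{-1/5}$ with a universal constant $\kappa>0$.
\end{Theorem}

\begin{Example}
\label{ex:gpd}
Let $1-F(x)=(1+\gamma x)_+^{-1/\gamma}$, $x\ge0$, be the generalized Pareto tail with a fixed index $\gamma\in[-1,0]$, and let $F(x_n)\to1$. For the uniform ($\gamma=-1$) and the exponential ($\gamma=0$) distribution, Theorem~\ref{thm:flat} applies. For $-1<\gamma<0$, Theorem~\ref{thm:curved} applies with $R_n\sim\gamma^2(1+\gamma)^2k_n$. Hence for each $\gamma\in[-1,0]$ there is a $K$ such that $\Fh(x)$ has strictly smaller mean squared error than $\Fe(x)$ whenever $K/n\le1-F(x)\le1/K$.
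\end{Example}

\begin{Example}
Let $P$ be standard Gaussian and $x_n\to\infty$. Then $c_n=1$ and $R_n\sim k_n/(2\log(n/k_n))^2$. So $\RE_n\to\vartheta_0<1$ if $k_n/(\log n)^2\to0$, and Theorem~\ref{thm:curved} applies if $k_n/(\log n)^2\to\infty$. For gamma distributions with shape parameter above one, the dividing order is $(\log n)^4$. For the logistic distribution it is $n^{2/3}$.

When $k_n$ is exactly of the dividing order, Theorem~\ref{thm:all} still reduces the variance by a constant factor. We conjecture the same for the mean squared error, but have not proved it.
\end{Example}

The gain passes to quantiles and to Pickands' tail index estimator, both simulated by M\"uller and Rufibach (2009).

\begin{Corollary}
\label{cor}
{\bf (a)} Theorems~\ref{thm:flat} and~\ref{thm:curved} remain true if $\RE_n$ is the ratio of the risks of the $F(x_n)$-quantiles of $\Fh$ and of $\Fe$ under the loss $\min\{(x-x_n)^2,\sigma_n^2\}$.

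\noindent
{\bf (b)} In Example~\ref{ex:gpd}, let $-1<\gamma<0$, $p_n\to0$ and $np_n\to\infty$. For a distribution function $G$, let $\hat\gamma(G)$ be Pickands' estimator
\[
 \log_2\frac{G^{-1}(1-p_n)-G^{-1}(1-2p_n)}{G^{-1}(1-2p_n)-G^{-1}(1-4p_n)},
\]
truncated to $[-1,0]$. Then, with $b:=2^{-\gamma}$,
\[
 \frac{\Ex(\hat\gamma(\Fh)-\gamma)^2}{\Ex(\hat\gamma(\Fe)-\gamma)^2}
 =1-\frac{4+2^{4/5}(1+b)^2+2^{-2/5}b^2}{2+b^2}\cdot\frac{\kappa+o(1)}{(\gamma^2(1+\gamma)^2np_n)^{1/5}} .
\]
\end{Corollary}

\section{Auxiliary results}
\label{sec:aux}

We write $\|\cdot\|_p$ for the $L^p$-norm of a random variable, where $p\ge2$ is arbitrary. Unless stated otherwise, $C$ is a universal constant and $C_p$ depends only on $p$. Their values may change from line to line. The integral of $g$ with respect to a measure $\nu$ is $\nu(g)$.

\subsection{Basic facts about $f$ and $\hat f_n$}

Since $F$ and $1-F$ are log-concave, $-F\le\sigma\varphi'\le1-F$. Hence $|\varphi'|\le1/\sigma$, $|\sigma'|\le1$ and $|(\log k_n)'|\le1/\sigma$. Consequently,
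\begin{equation}
\label{eq:local}
 \frac{f(t)}{f(y)},\ \frac{\sigma(t)}{\sigma(y)},\ \frac{k_n(t)}{k_n(y)}\ \in\ [1/2,2]\quad\text{if } |t-y|\le\sigma(y)/2 .
\end{equation}
It follows that $\omega(y,h)\le4h/\sigma(y)$ for $h\le\sigma(y)/2$, and so
\begin{equation}
\label{eq:mk}
 (k_n(y)/4)^{2/3}\le m_n(y)\le k_n(y)/2\quad\text{if } k_n(y)\ge4 .
\end{equation}

Put $\Lambda:=nP$, $M:=\sum_i\delta_{X_i}-\Lambda$, $\rho:=\hat f_n/f-1$ and
\[
 Z:=n(\Fe-F),\qquad D:=n(\Fe-\Fh),\qquad \bar D(x):=\int_{-\infty}^xD(t)\,\d t .
\]
Then $n(\Fh-F)=Z-D$, so that
\begin{equation}
\label{eq:RE}
 k_n(1-\RE_n)=2\Ex Z(x_n)D(x_n)-\Ex D(x_n)^2 .
\end{equation}

The \emph{knots} are the two extreme observations and the kinks of the piecewise affine function $\ph$. All of them are observations. By Theorem~2.4 and Corollary~2.5 of D\"umbgen and Rufibach (2009), $\bar D\ge0$, with equality at the knots and outside the range of the data, and $D(a),-D(a-)\in[0,1]$ at each knot $a$.

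Let $a<b$ be consecutive knots. Then $\ph-\varphi$ and $\rho$ are convex on $[a,b]$. Put $\tilde M:=M|_{(a,b)}+D(a)\delta_a-D(b-)\delta_b$. The second derivative of $\bar D1_{[a,b]}$ is $\tilde M-\rho\Lambda|_{[a,b]}$, whence
\begin{equation}
\label{eq:char}
 \int_a^bq\rho\,\d\Lambda=\tilde M(q)-\int_a^b\bar D\,\d q'\le\tilde M(q)\quad\text{for convex } q:\R\to\R .
\end{equation}

We also need a maximal inequality. Let $\mathcal G$ be a class of functions $q1_I$, with $q$ affine and $I$ an interval. Suppose that its envelope $G$ satisfies $\Lambda(G^p)\le C_p\nu$ for all $p$, where $\nu\ge1/C$. Since $\mathcal G$ is a VC-subgraph class, Theorem~2.14.1 of van der Vaart and Wellner (1996) and Rosenthal's inequality give
\begin{equation}
\label{eq:max}
 \bigl\|\sup\nolimits_{g\in\mathcal G}|M(g)|\bigr\|_p\le C_p\sqrt\nu .
\end{equation}

\subsection{Moment inequalities}

The next proof combines the truncated first moments of Ryter and D\"umbgen (2024) with the piecewise affine ``caricatures'' of D\"umbgen and Rufibach (2009).

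\begin{Proposition}
\label{prop:affine}
Suppose that $1/4\le f/f(z)\le4$ on $[z-d,z+d]$ and $\nu:=nf(z)d\ge1/26$. Let $E$ be the event that $\ph$ is finite and affine on this interval. Then $\|\rho(z)1_E\|_p\le C_p\nu^{-1/2}$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Let $\|\cdot\|_{I,p}$ be the norm of $L^p(P(\cdot\,|I))$. For affine $q$ and intervals $I\subset I'$ with $P(I')\le2P(I)$,
\begin{equation}
\label{eq:norms}
 \|q\|_{I',p}\le C_p\|q\|_{I,1}.
\end{equation}
Indeed, a standardized log-concave density is bounded by one and has $p$-th absolute moment at most $C_p$ (Lov\'asz and Vempala, 2007). So $\|q\|_{I',p}\le C_p\|q\|_{I',2}$, and $|q|\ge\|q\|_{I',2}/C$ with $P(\cdot\,|I')$-probability at least $3/4$.

Let $\xi$ be the smallest number such that
\[
 |M(q1_I)|\le\xi\,\nu^{-1/4}\Lambda(I)^{3/4}\|q\|_{I,2}
\]
for all affine $q$ and all intervals $I$ of length at least $d$ with one endpoint $z$. Consider those $I$ on one side of $z$ with $2^j\le4\Lambda(I)/\nu\le2^{j+1}$, $j\ge0$, and let $I'$ be their union. By \eqref{eq:norms}, the functions $q1_I/\|q\|_{I,2}$ have the envelope $C(1+|q_*|)1_{I'}$, where $q_*$ is the identity standardized under $P(\cdot\,|I')$. By \eqref{eq:max}, they contribute at most $C_p2^{-j/4}$ to $\|\xi\|_p$. Thus $\|\xi\|_p\le C_p$.

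It remains to show that $|\rho(z)|\le C\xi\nu^{-1/2}$ on $E$. Let $a\le z-d$ and $b\ge z+d$ be the knots next to $z$. For $I=[a,z]$ and $I=[z,b]$, the bound defining $\xi$ also holds for $\tilde M$, since $\tilde M|_I$ is a mixture of the restrictions of $M$ to $I$ with and without the knot.

If $\rho(z)>0$, then $\rho\ge\rho(z)$ on one side of $z$, say on $[z,b]$. The claim follows from \eqref{eq:char} with $q(t)=(t-z)^+$ and from \eqref{eq:norms}.

Now let $\rho(z)=-\eta<0$. Let $q$ be affine on either side of $z$, with $q(z)=-1$ and $q=0$ at both endpoints of $\{t\in[a,b]:\rho(t)\le0\}$. Then $q$ is convex, and convexity of $\rho$ gives $q\rho\ge\eta q^2$ on $[a,b]$. By \eqref{eq:char}, one of the two sides $I$ satisfies
\[
 \eta\Lambda(I)\|q\|_{I,2}^2\le\xi\,\nu^{-1/4}\Lambda(I)^{3/4}\|q\|_{I,2}.
\]
Integrating $q^4$ over $I\cap[z-d,z+d]$ and using \eqref{eq:norms} gives $1=|q(z)|\le C(\Lambda(I)/\nu)^{1/4}\|q\|_{I,2}$. Hence $\eta\le C\xi\nu^{-1/2}$.
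\end{proof}

\begin{Proposition}
\label{prop:moments}
{\bf (a)} For $0<r\le\sigma(y)/2$,
\[
 \Pr\bigl([y-r,y+r]\text{ contains no knot}\bigr)\le C_p\bigl(nf(y)r\,\omega(y,r/2)^2\bigr)^{-p}.
\]
{\bf (b)} Let $k_n(y)\ge4$, $h:=h_n(y)$ and $m:=m_n(y)$. Let $e(y)$ be the minimum of $1$ and $\sup\{|\ph-\varphi|(t):|t-y|\le2h/13\}$. Then
\[
 \|e(y)\|_p\le C_pm^{-1/2},\qquad\|\bar D(y)\|_p\le C_phm^{1/2},\qquad\|D(y)\|_p\le C_pm^{1/2}.
\]
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
In part (a), $\omega:=\omega(y,r/2)\le1$, so we may assume $nf(y)r\ge1$. The interval contains no observation with probability at most $e^{-nf(y)r}$. If it contains an observation but no knot, then $\ph$ is affine on it. In that case $|\ph-\varphi|\ge\omega/4$, and hence $|\rho|\ge\omega/8$, at one of the points $y,y\pm r/2$. Now apply Proposition~\ref{prop:affine} with $d=r/2$ and Markov's inequality.

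For part (b), put $d:=h/13$, $\sigma:=\sigma(y)$ and $k:=k_n(y)$. Let $\Xi(r)$ be one plus the supremum of $|M(I)|$ over intervals $I\subset[y-r,y+r]$. By \eqref{eq:max}, $\|\Xi(r)\|_p\le C_p(mr/h)^{1/2}$ for $h\le r\le\sigma/2$.

Except with probability $2e^{-k/2}$, $\ph$ is finite on $[y-h,y+h]$. Consider a fixed subinterval of length $5d$. If both of its end pieces of length $2d$ contain knots, $s$ and $s'$ say, then $|\int_s^{s'}\rho\,\d\Lambda|\le\Xi(h)$. Otherwise Proposition~\ref{prop:affine} applies to one end piece. In both cases, the minimum of $|\rho|$ over the subinterval is bounded by a variable with $L^p$-norm at most $C_pm^{-1/2}$. We apply this to $y+d[-7,-2]$, $y+d[2,7]$ and $y+d[8,13]$. On $[y-h,y+h]$, $\varphi$ differs from its tangent at $y$ by at most $\omega(y,h)\le m^{-1/2}$. Concavity of $\ph$ now gives the bound for $e(y)$.

Let $y$ lie in the range of the data, and let $s$ be one of the two knots next to $y$. Between $y$ and $s$,
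\[
 \rho(t)\ge-e(y)(1+|t-y|/d).
\]
This follows from $\rho\ge-1$ if $e(y)=1$, and from convexity of $\ph-\varphi\le\rho$ otherwise. By \eqref{eq:char}, $\bar D(y)$ is the integral of $|t-y|$ with respect to $\tilde M-\rho\Lambda$ between $y$ and $s$. So if $|s-y|\le r$ with $r\in[h,\sigma/2]$, then
\[
 \bar D(y)\le r\,\Xi(r)+Ce(y)mh(r/h)^3,
\]
and the right side has $L^p$-norm at most $C_phm^{1/2}(r/h)^3$.

If no knot is within distance $\sigma/2$, we take $s$ on the side of $y$ which has probability at most $1/2$. By monotonicity of the hazard rate, $\int|t-y|^p\,\d\Lambda\le C_pk\sigma^p$ on that side. Then \eqref{eq:max} gives the same norm bound with $r=\sigma$.

Finally, $m\omega(y,h)^2=1$ unless $h=\sigma/2$. So by part (a), no knot is within distance $r\in[h,\sigma/2]$ with probability at most $C_p(h/r)^p$. The Cauchy--Schwarz inequality and summation over dyadic $r$ prove the bound for $\bar D(y)$. The bound for $D(y)$ follows from
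\[
 0\le\bar D(y\pm d)\le\bar D(y)\pm dD(y)+d\,\Xi(h)+Ce(y)md .\qedhere
\]
\end{proof}

\subsection{The limit problem}

Let $J\ni0$ be an open interval, $\lambda\in\R$ and $w(t):=e^{\lambda t}$. Let $\psi:J\to\R$ be concave. Define $\ell:J\to\R$ as $\operatorname{arsinh}t$, $\log(t-a)$, $-\log(b-t)$ or $\log((t-a)/(b-t))$, according as $J$ is $\R$, $(a,\infty)$, $(-\infty,b)$ or $(a,b)$. In each case $|\ell''|\le\ell'^2$.

For a continuous $W:J\to\R$, a \emph{solution} is a pair consisting of a concave function $U$ and a function $0\le H\in C^1(J)$ such that
\begin{gather}
\label{eq:sol}
 \d H'=\d W-(U-\psi)w\,\d t,\qquad H\,\d U'=0,\\
\label{eq:growth}
 \int_J\frac{(\ell'H')^2+(\ell'^2H)^2}{(1+\ell^2)w}\,\d t<\infty .
\end{gather}
If $J=\R$ and $\lambda=0$, we assume that $\psi$ is not affine and consider only paths with $W(t)=O(|t|)$ at infinity. In this subsection, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(J,w\,\d t)$.

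\begin{Proposition}
\label{prop:unique}
There is at most one solution for each $W$. If $(U_i,H_i)$ is a solution for $W_i$, $i=0,1$, and $\d W_1=\d W_0+gw\,\d t$, then $\|2(U_1-U_0)-g\|\le\|g\|$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Let $\|g\|<\infty$, $v:=U_1-U_0$ and $\Delta:=H_1-H_0$. Then $\Delta''=(g-v)w$ and
\begin{equation}
\label{eq:monotone}
 \Delta\,\d v'=-H_1\,\d U_0'-H_0\,\d U_1'\ge0 .
\end{equation}
Let $\chi_j:=\chi(2^{-j}\ell)$ with a smooth $\chi$ between $1_{[-1,1]}$ and $1_{[-2,2]}$. Integrating \eqref{eq:monotone} against $\chi_j^4$ gives $\int v\,(\chi_j^4\Delta)''\,\d t\ge0$. By the Cauchy--Schwarz inequality,
\[
 \langle\chi_j^4v,v-g\rangle\le\eps_j\|\chi_j^2v\|,\qquad
 \eps_j^2:=C\int_{\{|\ell|\ge2^j\}}\frac{(\ell'\Delta')^2+(\ell'^2\Delta)^2}{(1+\ell^2)w}\,\d t\to0 .
\]
Hence $\|v\|<\infty$ and $\|v\|^2\le\langle v,g\rangle$, which is the asserted inequality.

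If $g=0$, then $U_0=U_1$ and $\Delta$ is affine. By \eqref{eq:growth}, $\Delta=0$ unless $J=\R$ and $\lambda=0$. In the latter case $U_0$ is not affine, since otherwise $|H_0'|$ would grow at least quadratically in one direction. At a point in the support of $\d U_0'$, both $H_i$ vanish together with their derivatives. So again $\Delta=0$.
\end{proof}

By the Lusin--Souslin theorem, the solution is a Borel function of $W$ wherever it exists. From now on $W$ is the centered Gaussian process with $W(0)=0$ and independent increments of variance $w\,\d t$. Define
\[
 \psi_n(t):=\sqrt{m_n}\bigl(\varphi(x_n+h_nt)-\varphi(x_n)-h_nt\varphi'(x_n)\bigr),\qquad
 H_n(t):=\frac{\bar D(x_n+h_nt)}{h_n\sqrt{m_n}} .
\]
Let $N$ be a standard Gaussian variable independent of the data, and $M^*:=M+n^{-1/2}N\Lambda$. This removes the effect of the fixed sample size, in that $\Ex M^*(g)M^*(\tilde g)=\Lambda(g\tilde g)$. Put $W_n(t):=m_n^{-1/2}\int_{x_n}^{x_n+h_nt}\d M^*$.

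\begin{Proposition}
\label{prop:limit}
Each subsequence has a further subsequence with the following properties.

\noindent
{\bf (a)} $h_n\varphi'(x_n)\to\lambda$, and $\psi_n$ converges pointwise to a concave $\psi:\R\to[-\infty,0]$. The interior $J$ of $\{\psi>-\infty\}$ contains $(-1,1)$.

\noindent
{\bf (b)} For these $J,\lambda,\psi$, a solution $(U,H)$ exists almost surely. The processes $(W_n,H_n,H_n')$ converge in distribution to $(W,H,H')$, locally uniformly on $J$. For some constant $K$,
\begin{equation}
\label{eq:limmom}
 \Ex H'(t)^2\le Kw(t)/\ell'(t),\qquad\Ex H(t)^2\le Kw(t)/\ell'(t)^3 .
\end{equation}
{\bf (c)} $\Ex D(x_n)^2/m_n\to\Ex H'(0)^2$ and $\Var D(x_n)/m_n\to\Var H'(0)$. If $F(x_n)\ge1/2$ and $k_n=O(m_n)$, then $\int_0^{\sup J}w<\infty$ and
\[
 \Ex Z(x_n)D(x_n)/m_n\ \to\ \delta:=-\Ex H'(0)W(\sup J).
\]
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
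We have $|h_n\varphi'(x_n)|\le1/2$, and $\psi_n$ is concave with $\psi_n\le\psi_n(0)=0$ and $\psi_n\ge-1$ on $[-1,1]$. Helly's theorem gives (a). It follows that $w_n(t):=f(x_n+h_nt)/f(x_n)\to w(t)$ locally uniformly on $J$. Since $m_n\to\infty$, $W_n$ converges to $W$, and $k_n(x_n+h_nt)/m_n$ is bounded away from zero for $t\in J$.

Let $b_n(t):=h_n(x_n+h_nt)/h_n$. This is the largest $r\le\sigma(x_n+h_nt)/(2h_n)$ with
\[
 w_n(t)\,r\,\bigl(2\psi_n(t)-\psi_n(t-r)-\psi_n(t+r)\bigr)^2\le1 .
\]
Hence $\liminf b_n(t)>0$. We claim that $\limsup b_n(t)\le K/\ell'(t)$, and distinguish three cases.
\begin{itemize}
\item If $J\ne\R$, the display shows that $\limsup b_n(t)\le\operatorname{dist}(t,\partial J)$.
\item If $J=\R$ and $\lambda\ne0$, then $\sigma\le1/|\varphi'|$ gives $\limsup b_n(t)\le1/|\lambda|$.
\item If $J=\R$ and $\lambda=0$, both halflines have infinite $w$-mass, so $k_n/m_n\to\infty$. Then $h_n<\sigma_n/2$ eventually, and $\psi(1)+\psi(-1)=-1$. Thus $\psi$ is not affine, and its second difference at $t$ with step $r\ge|t|+1$ is at least one in modulus. So $\limsup b_n(t)\le|t|+2$.
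\end{itemize}

The function $U_n(t):=\psi_n(t)+\sqrt{m_n}(\ph-\varphi)(x_n+h_nt)+\sqrt{m_n/n}\,N$ is concave. By Proposition~\ref{prop:moments} it is tight at each point of $J$, hence locally uniformly. The variables $H_n(0)$ and $H_n'(0)$ are tight as well. We have $H_n\ge0$, $H_n\,\d U_n'=0$ and, locally uniformly,
\[
 \d H_n'=\d W_n-(U_n-\psi_n+o_{\rm p}(1))w_n\,\d t .
\]
So every joint limit satisfies \eqref{eq:sol}. Proposition~\ref{prop:moments} and the bound for $b_n$ yield \eqref{eq:limmom}. This implies \eqref{eq:growth} almost surely, because $\int_J\ell'/(1+\ell^2)<\infty$. Uniqueness now proves (b).

The first two claims in (c) follow by uniform integrability. Under the additional assumptions, $\Lambda((x_n,\infty))=O(m_n)$. Jointly with $W_n$, each limit of $m_n^{-1/2}M^*((x_n,\infty))$ is then the sum of $W(\sup J)$ and a centered Gaussian variable independent of $W$, hence of $H$. As $\Ex Z(x_n)D(x_n)=-\Ex M^*((x_n,\infty))D(x_n)$, the last claim follows.
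\end{proof}

For $\alpha<t<\beta$ put
\[
 \Sigma_{\alpha,\beta}(t):=\sup\Bigl\{\phi'(t)^2:\phi\in C_c^\infty(\alpha,\beta),\ \int\phi''^2/w\le1\Bigr\}.
\]

\begin{Proposition}
\label{prop:gauss}
For the limit in Proposition~\ref{prop:limit}, $H(0)>0$ almost surely, and $\Var H'(0)>0$. Let $(\alpha,\beta)$ be the component of $\{H>0\}$ which contains $0$. For $0<t\in J$ and $T:=H'(t)-H'(0)$,
\begin{equation}
\label{eq:stein}
 \Ex TW(t)\ge\max\bigl\{\Var T,\ \Ex\Sigma_{\alpha,\beta}(0)1_{[\beta<t]}\bigr\}.
\end{equation}
If $\int_0^{\sup J}w<\infty$, then
\begin{equation}
\label{eq:delta}
 \delta\ge\max\bigl\{\Var H'(0),\ \Ex\Sigma_{\alpha,\beta}(0)\bigr\}.
\end{equation}
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
If $H(0)=0$, then $H'(0)=0$ and $\int_0^rW\ge-O(r^2)$ as $r\downarrow0$. This has probability zero by scaling and Blumenthal's zero-one law.

Let $\phi\in C_c^\infty$ be supported in $\{H>0\}$. By uniqueness, adding $\eps\,\d\phi'$ to $\d W$ adds $\eps\phi$ to $H$ when $|\eps|$ is small. Since the law of $W$ is quasi-invariant under such shifts, $H'(0)$ is not almost surely constant.

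Let $g_o:=1_{(0,t]}$. Under the shift in Proposition~\ref{prop:unique}, $W(t)-2T$ changes by $\langle g_o,2(U_1-U_0)-g\rangle$. So this functional is $\|g_o\|$-Lipschitz along Cameron--Martin directions. By Enchev and Stroock (1993), such a functional has a Malliavin gradient of norm at most $\|g_o\|$ which represents its directional derivatives. Thus $\|g_o-2\nabla T\|\le\|g_o\|$, that is, $\|\nabla T\|^2\le\langle\nabla T,g_o\rangle$. Gaussian integration by parts gives
\[
 \Ex\|\nabla T\|^2\le\Ex TW(t).
\]
The left side is at least $\Var T$ by the Gaussian Poincar\'e inequality. The shifts of the previous paragraph show that $\|\nabla T\|^2\ge\Sigma_{\alpha,\beta\wedge t}(0)$. This proves \eqref{eq:stein}. For \eqref{eq:delta}, let $t\uparrow\sup J$, and note that $H'(t)\to0$ in $L^2$ by \eqref{eq:limmom}.
\end{proof}

\subsection{Excursions of integrated Brownian motion}
\label{subsec:exc}

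Call $H\in C^1[0,1]$ \emph{clamped} if $H$ and $H'$ vanish at $0$ and $1$. Let $w(t)=e^{\lambda t}$. Let $\Gamma_\lambda$ be the centered Gaussian measure on clamped functions with squared Cameron--Martin norm $\int_0^1H''^2/w$. Thus $\Gamma_\lambda(H'(t)^2)=\Sigma_{0,1}(t)$, which is also the squared $L^2(w)$-distance of $1_{[0,t]}$ from the affine functions. In this subsection constants may depend on $\lambda$.

To \emph{resample} a function $H_o$ on $[a,b]\subset(0,1)$ means to replace it there by a draw from $\Gamma_\lambda$, conditioned on $(H,H')=(H_o,H_o')$ at $a$ and $b$ and on $H>0$ on $[a,b]$.

\begin{Proposition}
\label{prop:exc}
There are a universal $\eps>0$, constants $c_\lambda>0$ and probability measures $\Pi_\lambda$ on nonnegative clamped functions with the following properties.

\noindent
{\bf (a)} For bounded continuous $\Phi$ on $C^1[0,1]$, as $s,s'\downarrow0$,
\[
 (ss')^{-1/4}\,\Gamma_\lambda\bigl(\Phi\,1_{[H>0\text{ on }[s,1-s']]}\bigr)\to c_\lambda\Pi_\lambda(\Phi).
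\]
{\bf (b)} Let $H_o$ be clamped and $K>0$. Suppose that
\begin{equation}
\label{eq:good}
 0<H_o(s)<Ks^{3/2-\eps},\qquad s^{1/2+\eps}/K<H_o'(s)<Ks^{1/2-\eps}
\end{equation}
along a sequence $s_j\downarrow0$, and that the same holds for $H_o(1-\cdot)$ along $s_j'\downarrow0$. Then the law of $H_o$ resampled on $[s_j,1-s_j']$ converges weakly to $\Pi_\lambda$.

\noindent
{\bf (c)} With $u:=t(1-t)$, the fourth moments of $H(t)/u^{3/2}$ and $H'(t)/u^{1/2}$ under $\Pi_\lambda$ are bounded. Under $\Pi_0$, the law of $H(t)/u^{3/2}$ does not depend on $t$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:exc}]
Put $G:=H/\sqrt w$. Up to boundary terms, $\int H''^2/w$ equals $\int(G''^2+\lambda^2G'^2/2+\lambda^4G^2/16)$. So the law of $G$ under $\Gamma_\lambda$ is $\Gamma_0$ reweighted by
\begin{equation}
\label{eq:weight}
 \exp\Bigl(-\int(\lambda^2G'^2/4+\lambda^4G^2/32)\Bigr),
\end{equation}
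and the same holds for bridges on subintervals. This weight is bounded, positive and continuous. Hence it suffices to treat $\lambda=0$.

Let $X$ be integrated Brownian motion with $X(0)=X'(0)=0$. Comparing covariances shows that $H(t)=(1-t)^3X(t/(1-t))$ has law $\Gamma_0$. In the time $\tau=\log(t/(1-t))$,
\[
 Y_\tau:=\bigl(e^{-3\tau/2}X(e^\tau),\,e^{-\tau/2}X'(e^\tau)\bigr)
\]
is a stationary Gauss--Markov process with first coordinate $H(t)/u^{3/2}$. Let $\mu$ be its marginal law. All densities below are taken with respect to $\mu$. Given $Y_0=y$, the mean of $Y_\tau$ is $O(e^{-\tau/2}|y|)$, and its covariance increases to that of $\mu$. So for large $\tau$, the transition density satisfies
\begin{equation}
\label{eq:mehler}
 \|p_\tau(y,\cdot)\|_{L^4(\mu)}\le C\exp(Ce^{-\tau}|y|^2).
\end{equation}

Let $K_\tau$ be the semigroup of $Y$ killed on leaving $(0,\infty)\times\R$. Its kernel is strictly positive on this halfplane and is dominated by the square integrable kernel $p_\tau$. By Jentzsch's theorem (Schaefer, 1974, Theorem V.6.6), the spectral radius of such an operator is a simple and strictly dominant eigenvalue with positive eigenfunctions. Thus there are $\nu,c>0$ and positive functions $\eta,\eta^*$ with $\mu(\eta\eta^*)=1$ such that, in operator norm on $L^2(\mu)$,
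\begin{equation}
\label{eq:gap}
 \|e^{\nu\tau}K_\tau-\eta\otimes\eta^*\|\le Ce^{-c\tau}.
\end{equation}
It is known that $\Pr(X>-1\text{ on }[0,T])=T^{-1/4+o(1)}$ as $T\to\infty$ (Sinai, 1992; Isozaki and Watanabe, 1994). Hence $\nu=1/4$.

Let $\Pi_0$ be the law of $H$ when $Y$ is the stationary Doob transform of $K_\tau$ by $\eta$. Its marginal density is $\eta\eta^*$. By \eqref{eq:mehler} and time reversal, $\eta,\eta^*\in L^4(\mu)$. This proves (c) and shows that $H$ is clamped.

We next bound $\eta$ from below. It is a limit of normalized survival probabilities, so it increases in both coordinates. By the reflection principle, a Brownian motion started at $v\in(0,1]$ at time $1$ stays positive on $[1,4]$ and above $1$ on $[3,4]$ with probability at least $v/C$. Therefore $\eta(y_1,y_2)\ge\min(y_2,1)/C$ for $y_1,y_2>0$.

Now let $s$ and $1-s'$ correspond to $\tau=-2L$ and $\tau=2L'$. Start $Y$ at time $-2L$, and consider the density of the killed process at time $-L$. In case (a) the initial law is $\mu$, and by \eqref{eq:gap} this density is $e^{-L/4}\mu(\eta)(\eta^*+o(1))$ in $L^2(\mu)$.

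In case (b) the initial point $y$ satisfies $|y|=O(e^{2\eps L})$ and $1/\eta(y)=O(e^{2\eps L})$. We use \eqref{eq:mehler} for the first $4\eps L$ units of time and \eqref{eq:gap} for the rest. The density is then
\[
 e^{-L/4}\bigl(\eta(y)\eta^*+O(e^{\eps L-c(1-4\eps)L})\bigr)=e^{-L/4}\eta(y)(\eta^*+o(1)),
\]
provided that $\eps<1/8$ and $3\eps<c(1-4\eps)$.

In both cases, the paths with $\sup_{\tau\le-L}e^{\tau/2}|Y_\tau|>e^{-L/4}$ have superexponentially small probability in $L$. Their density at time $-L$ is bounded in $L^4(\mu)$. By interpolation they can be discarded without affecting the two expansions.

By symmetry, the same statements hold at the right end. Use \eqref{eq:gap} once more on $[-L,L']$. It follows that the conditioned law on this interval is within total variation distance $o(1)$ of that under $\Pi_0$, while $H$ and $H'$ are uniformly small outside. In case (a), the probability of the condition is asymptotic to $\mu(\eta)\mu(\eta^*)(ss')^{1/4}$.
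\end{proof}

The next result is the core of the paper. It says that conditioning on positivity less than doubles the second moment of the velocity.

\begin{Proposition}
\label{prop:two}
{\bf (a)} $\Pi_0(H'(t)^2)<2\,\Gamma_0(H'(t)^2)$ for $0<t<1$.

\noindent
{\bf (b)} $\Pi_\lambda\bigl(\int_0^1H'^2/w\bigr)<2\,\Gamma_\lambda\bigl(\int_0^1H'^2/w\bigr)$ for $\lambda\ne0$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $Q(s,t):=(\Pi_\lambda-\Gamma_\lambda)(H(s)H(t))$, and put
\[
 Q_0(t):=Q(t,t),\qquad Q_1(t):=(\Pi_\lambda-\Gamma_\lambda)(H'(t)^2).
\]
We extend $Q_0,Q_1$ by zero and define the distributions
\[
 A:=(Q_0''/2-Q_1)/w,\qquad B:=A'-Q_1'/(2w).
\]
Here $\langle\cdot,\cdot\rangle$ denotes the pairing with smooth functions. We derive one inequality and one identity for $(A,B)$, and then combine them.

\emph{Step 1: an inequality.} Let $0\le\phi\in C_c^\infty(0,1)$ and $S:=\int H\,(\phi''/w)''$. Adding $r\phi$, $r>0$, preserves positivity. So the Cameron--Martin formula, Proposition~\ref{prop:exc}~(a) and truncation give
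\[
 \Pi_\lambda(H(s))\ge\Pi_\lambda\Bigl((H(s)+r\phi(s))\exp\Bigl(-rS-\frac{r^2}2\int\phi''^2/w\Bigr)\Bigr).
\]
Use $e^{-z}\ge1-z$ and let $r\downarrow0$. This yields $\Pi_\lambda(H(s)S)\ge\phi(s)=\Gamma_\lambda(H(s)S)$. In other words, $N_s(t):=\partial_t^2Q(s,t)/w(t)$ is a convex function of $t\in(0,1)$.

Since $Q(s,\cdot)$ is clamped, $N_s$ integrates to zero against the weights $(1-t)w(t)$ and $tw(t)$. Let $t_0<t_1$ be their barycenters. By Jensen's inequality, $N_s\le0$ on $[t_0,t_1]$. With $t_*:=(t_0+t_1)/2$, every tangent of $N_s$ is therefore nonpositive at $t_*$.

For a smooth symmetric $Q$, one has $A(t)=N_t(t)$ and $B(t)=N_t'(t)$. Convolving $Q$ in both arguments with a narrow nonnegative mollifier preserves symmetry, the convexity of $N_s$ and the inequality $N_s(t_*)\le0$. In the limit,
\begin{equation}
\label{eq:AB}
 A+(t_*-t)B\le0\quad\text{on }(0,1).
\end{equation}
This may be tested against any smooth function which is nonnegative on $[0,1]$. Indeed, $Q_0=O(u^3)$ and $Q_1=O(u)$, so a cutoff at distance $r$ from the endpoints causes an error $O(r)$.

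\emph{Step 2: an identity.} We compute the effect of a time change in two ways, in the manner of a Ward identity. For a smooth increasing diffeomorphism $\theta$ of $[0,1]$, let
\[
 H^\theta:=\sqrt w\,(\theta')^{-3/2}\,(H/\sqrt w)\circ\theta,\qquad
 \Delta_\theta(H):=\frac12\int\bigl((H^\theta)''^2-H''^2\bigr)/w .
\]
The terms with $H''^2$ cancel by substitution. After integration by parts, $\Delta_\theta(H)=\int(a_\theta H'^2+b_\theta H^2)$ with smooth coefficients which depend smoothly on $\theta$. So $\Delta_\theta$ extends to $C^1[0,1]$.

Let $\theta$ be close to the identity. Under the Gaussian measure proportional to $e^{-\Delta_\theta}\Gamma_\lambda$, the function $H^\theta$ has law $\Gamma_\lambda$, as one sees from the Cameron--Martin norms. Moreover, $H^\theta>0$ on $[s,1-s]$ if and only if $H>0$ on $[\theta(s),\theta(1-s)]$. Letting $s\downarrow0$ in Proposition~\ref{prop:exc}~(a) gives
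\[
 \Gamma_\lambda(e^{-\Delta_\theta})=(\theta'(0)\theta'(1))^{1/4}\,\Pi_\lambda(e^{-\Delta_\theta}).
\]
For $\lambda\ne0$, this limit and the following differentiation are justified because the weight \eqref{eq:weight} dominates the growth of $e^{|\Delta_\theta|}$.

Take $\theta(t)=t+r\xi(t)$ with $\xi(0)=\xi(1)=0$, and put $\zeta:=\xi'$. At $r=0$, the derivative of $H^\theta$ is $\xi H'-(3\zeta+\lambda\xi)H/2$, and that of $\Delta_\theta$ is
\[
 \dot\Delta=-\int\bigl((2\zeta'+\lambda\zeta)H'H''+\tfrac12(3\zeta''+\lambda\zeta')HH''\bigr)/w ,
\]
understood after integration by parts. We obtain $(\Pi_\lambda-\Gamma_\lambda)(\dot\Delta)=(\zeta(0)+\zeta(1))/4$. Letting $\lambda\to0$ in \eqref{eq:weight} extends this to $\lambda=0$.

Under $\Pi_\lambda-\Gamma_\lambda$, the term $HH''/w$ becomes $A$, and $H'H''/w$ becomes $A'-B$. Also, $\langle B,1\rangle=-(\lambda/2)\int Q_1/w$. We apply the result to $\zeta-\bar\zeta$, where $\zeta$ is now any smooth function and $\bar\zeta:=\int_0^1\zeta$. This gives
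\begin{equation}
\label{eq:ward}
 \langle A,\zeta''+\lambda\zeta'\rangle+\langle B,4\zeta'+2\lambda\zeta\rangle
 =\frac{\zeta(0)+\zeta(1)}2-\bar\zeta-\lambda^2\bar\zeta\int_0^1Q_1/w .
\end{equation}

\emph{Step 3: proof of (a).} For $\lambda=0$, \eqref{eq:ward} says that $4B-A'=(t-1/2)1_{(0,1)}$. Equivalently, $Q_1=(3Q_0''+u)/10$ on $[0,1]$. Since $\Gamma_0(H(t)^2)=u^3/3$, Proposition~\ref{prop:exc}~(c) gives $Q_0=au^3$ with a constant $a>-1/3$. Consequently,
\[
 Q_1=\tfrac95a\,u(1-5u)+\tfrac1{10}u,\qquad A(0+)=0,\qquad B(0+)=\tfrac3{10}(a-\tfrac12).
\]
By \eqref{eq:AB}, $a\le1/2$. Thus $Q_1\le u(1-9u/2)$ if $u\le1/5$, and $Q_1<u(3u-1/2)$ if $1/5<u\le1/4$. In both cases $Q_1<u(1-3u)=\Gamma_0(H'(t)^2)$.

\emph{Step 4: proof of (b).} By reflection we may assume $\lambda>0$. Choose
\[
 \zeta(t):=\int_0^1s(1-s)e^{\lambda s(t_*-t)}\,\d s,\qquad
 g(t):=\lambda^2\int_0^1s^2(1-s)^2e^{\lambda s(t_*-t)}\,\d s>0 .
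\]
Then $\zeta''+\lambda\zeta'=-g$, and integration by parts in $s$ gives $4\zeta'+2\lambda\zeta=-(t_*-t)g$. By \eqref{eq:AB}, the left side of \eqref{eq:ward} is nonnegative. Hence
\begin{equation}
\label{eq:coth}
 \lambda^2\int_0^1Q_1/w\le\frac{\zeta(0)+\zeta(1)}{2\bar\zeta}-1
 =\Ex\Bigl(\frac{\lambda V}2\coth\frac{\lambda V}2\Bigr)-1,
\end{equation}
where $V$ has density proportional to $s(1-s)\int_0^1e^{\lambda s(t_*-t)}\,\d t$ on $(0,1)$.

We must show that this is smaller than $I:=\lambda^2\Gamma_\lambda(\int H'^2/w)$. Integrating the squared distance of $1_{[0,t]}$ from the affine functions yields
\[
 I=\frac{\lambda(\sinh\lambda-\lambda)}{\cosh\lambda-1-\lambda^2/2}-4\ \ge\ \lambda-4 .
\]
If $\lambda>6.5$, the right side of \eqref{eq:coth} is at most $0.51\lambda-1<\lambda-4$, and we are done.

Let $\lambda\le6.5$. The law of $V$ is smaller than $\mathrm{Beta}(\lambda+2,2)$ in the likelihood ratio order, so
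\[
 \Ex V^2\le\frac{(\lambda+2)(\lambda+3)}{(\lambda+4)(\lambda+5)}\le0.67 .
\]
As $z\coth z\le1+z^2/3$, the right side of \eqref{eq:coth} is at most $I_o:=0.056\lambda^2\le2.37$. Note that $I_o(I_o+15)<\lambda^2$. On the other hand, $I=2\Ex N$ for a variable $N$ with $\Pr(N=j)\propto\lambda^{2j}/(2j+4)!$, $j\ge0$. Shifting the index and applying Jensen's inequality gives
\[
 I=\lambda^2\Ex\frac{2N+2}{(2N+5)(2N+6)}\ge\lambda^2\Ex\frac1{2N+15}\ge\frac{\lambda^2}{I+15}.
\]
Therefore $I>I_o$.
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

In this section $Z$ and $D$ without an argument are evaluated at $x_n$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The upper bound for $\Ex D^2$ is part of Proposition~\ref{prop:moments}. If the lower bound failed for every $c$, a diagonal choice would give a sequence with $k_n\to\infty$ and $\Var(D)/m_n\to0$. This contradicts Propositions~\ref{prop:limit}~(c) and~\ref{prop:gauss}.

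For the second claim we pass to subsequences and assume $F(x_n)\ge1/2$ by symmetry. If $m_n/k_n\to0$, then $\Ex D^2=o(k_n)$, and the ratio tends to one. If $k_n=O(m_n)$, then Proposition~\ref{prop:limit}~(c) and \eqref{eq:delta} give
\[
 \Var(Z-D)=k_n-2\Ex ZD+\Var D\le k_n-\Var D+o(k_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
For large $n$ we have $h_n=\sigma_n/2$ and $m_n=k_n/2$. If $\gamma=0$, the limit in Proposition~\ref{prop:limit} has $\lambda=-1/2$ and $J=\R$. If $\gamma=-1$, it has $\lambda=0$ and $J=(-\infty,2)$; the interval cannot be larger because $\Lambda((x_n,\infty))/m_n\to2$. In both cases $\psi=0$ on $J$. By \eqref{eq:RE},
\[
 \RE_n\to\vartheta_\gamma:=1-\delta+\Ex H'(0)^2/2 .
\]
In view of \eqref{eq:delta}, it suffices to show that
\begin{equation}
\label{eq:goal}
 \Ex H'(0)^2<2\Ex\Sigma_{\alpha,\beta}(0).
\end{equation}

\emph{The interval $[\alpha,\beta]$ is bounded, and $H$ is clamped on it.} If $\alpha=-\infty$, then $U$ is affine on $(-\infty,0]$, and \eqref{eq:growth} forces $U=0$ there. So $H(t)$ is the sum of $\int_0^tW$ and an affine function. As $t\to-\infty$, the standard deviation of this integral grows faster than $|t|$, and its standardized values are asymptotically independent along a sparse sequence. Hence $H$ would take negative values almost surely. Thus $\alpha>-\infty$.

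If $\gamma=0$, the map $(\d W,U,H)\mapsto(w(s)^{-1/2}\d W,w(s)^{1/2}U,w(s)^{-1/2}H)(s+\cdot)$ preserves solutions and the law of $\d W$. By uniqueness, $H/\sqrt w$ is stationary. Its zero set is nonempty, so $\beta<\infty$. At zeros in $J$ we also have $H'=0$. If $\gamma=-1$ and $\beta=2$, then $U$ is affine near $2$. So $H$ has a $C^1$ extension to $2$, and $H(2)=H'(2)=0$ by \eqref{eq:growth}.

\emph{A resampling property.} Fix $[a,b]\subset J$. Split the white noise on $[a,b]$ into its $L^2(w)$-projection onto the affine functions and an independent remainder $\d G'$. Then $G$ is the clamped Gaussian process on $[a,b]$ with squared Cameron--Martin norm $\int G''^2/w$. Condition on everything except $G$.

Suppose that $H>0$ on $[a,b]$ for one value of $G$. Then $U$ is affine near $[a,b]$. So $(H-G)''/w$ is affine on $[a,b]$, which means that $H-G$ is the mean of the Gaussian bridge with the boundary data of $H$. For every other value $\tilde G$ with $H-G+\tilde G>0$ on $[a,b]$, the solution is $(U,H-G+\tilde G)$. Conversely, if the solution for $\tilde G$ is positive on $[a,b]$, then adding a large clamped positive bump turns $G$ and $\tilde G$ into a common value whose solution is obtained from either one in this way. By uniqueness, $\tilde G$ is again of the form just described. Consequently, on the event $[H>0\text{ on }[a,b]]$, the conditional law of $H$ given its values outside $(a,b)$ is that of $H$ resampled on $[a,b]$.

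\emph{Identification of the excursion.} Call $\alpha+s\in(\alpha,0)$ \emph{good} if $H(\alpha+\cdot)$ satisfies \eqref{eq:good} with $K=1$. Good points form an open set, and we claim that they accumulate at $\alpha$.

Since $H'-W$ is continuously differentiable on $[\alpha,\beta]$, $H'$ is H\"older continuous of every order below $1/2$. So the upper bounds in \eqref{eq:good} hold for small $s$. Suppose that $H'(\alpha+s)\le s^{1/2+\eps}$ for all small $s$. Then $0\le H(\alpha+s)\le s^{3/2+\eps}$. A difference quotient with step $s^{1+\eps/2}$ gives $|H'(\alpha+s)|=O(s^{1/2+\eps/5})$. Hence $W(\alpha+s)-W(\alpha)=o(s^{1/2})$ as $s\downarrow0$. Almost surely Brownian motion has no such point (Dvoretzky, 1963). This proves the claim, and the same argument applies at $\beta$.

Let $a_j$ be the good point in $2^{-j}\mathbb Z$ closest to $\alpha$, and define $b_j$ similarly at $\beta$. These points exist for large $j$ and converge to $\alpha$ and $\beta$. The event $[a_j=a,b_j=b]$ is the intersection of $[H>0\text{ on }[a,b]]$ with an event determined by $H$ outside $(a,b)$. So the resampling property holds for $[a_j,b_j]$. Now apply Proposition~\ref{prop:exc}~(b) and dominated convergence. Given $(\alpha,\beta)$, the function
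\[
 t\mapsto\bigl((\beta-\alpha)^3w(\alpha)\bigr)^{-1/2}H(\alpha+(\beta-\alpha)t)
\]
on $[0,1]$ has law $\Pi_{\lambda(\beta-\alpha)}$.

\emph{Conclusion.} For $\gamma=-1$, \eqref{eq:goal} follows from Proposition~\ref{prop:two}~(a). For $\gamma=0$, stationarity allows us to average over the excursion which contains $0$. By Proposition~\ref{prop:two}~(b),
\[
 \Ex H'(0)^2=\Ex\frac1{\beta-\alpha}\int_\alpha^\beta\frac{H'^2}w
 \ <\ 2\Ex\frac1{\beta-\alpha}\int_\alpha^\beta\frac{\Sigma_{\alpha,\beta}}w=2\Ex\Sigma_{\alpha,\beta}(0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curved}]
By \eqref{eq:C}, $\sqrt{m_n}\,c_nh_n^2\to1$ and $m_n/k_n=h_n/\sigma_n\sim R_n^{-1/5}$. The limit has $J=\R$, $\lambda=0$ and $\psi(t)=-t^2/2$. This problem is invariant under reflection and, after adding an affine function to $U$, under translation. So $H$ is stationary and reversible, $\Ex H'(0)=0$, and
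\begin{equation}
\label{eq:symm}
 \Ex H'(0)W(L)=\Ex H'(0)W(-L)=-\Ex H'(L)W(L).
\end{equation}
The difficulty in \eqref{eq:RE} is that $Z$ is of larger order than $D$. We therefore show first that $D$ is essentially determined by nearby observations.

\emph{Localization.} Let $\mathcal F_L$ be generated by the restriction of $M$ to $A_L:=x_n+h_n[-L,L]$. We claim that there is a $\tau>0$ such that for large $n$,
\begin{equation}
\label{eq:locality}
 \|D-\Ex(D\,|\,\mathcal F_L)\|_2\le C\sqrt{m_n}/L\quad\text{for } 4\le L\le\tau k_n/m_n .
\end{equation}
The proof is a hole-filling argument as in elliptic regularity theory. We may assume $L=4^j$. Redraw the observations outside $A_L$ given $\mathcal F_L$. Let $\Delta$ and $v$ be the differences between the two versions of $H_n$ and of $\sqrt{m_n}\,\ph(x_n+h_n\cdot)$. It suffices to show that $\Ex\Delta'(0)^2\le CL^{-2}$.

Divide each interval $\pm[2^i,2^{i+1}]$, $j\le i<2j$, into $q$ equal blocks, where the universal integer $q$ is chosen below. Let $E$ be the event that both fits have a rescaled knot in each third of each block and satisfy $|\ph-\varphi|<1$ on $A_L$.

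If $\tau$ is small enough, \eqref{eq:C} has two consequences. First, $\omega(y,r/2)\ge c_nr^2/8$ whenever $[y-r,y+r]$ corresponds to a third of a block. Second, $\omega(y,r)\le8c_nLh_nr$ for $y\in A_L$ and $r\le h_n$, so that $h_n(y)\ge h_n/(CL)$. We cover $A_L$ by $CL^2$ intervals and use Proposition~\ref{prop:moments}, \eqref{eq:mk} and $L\le k_n$. This gives
\[
 \Pr(E^c)\le CL^{-4},\qquad\Ex1_E\int_{-L}^Lv^2\le CL^2 .
\]

On $E$, we have $\Delta''=-av$ on $(-L,L)$ for a function $a$ with values in $[1/(2e),2e]$, and \eqref{eq:monotone} holds. At the knots of one fit $\Delta\ge0$, and at those of the other $\Delta\le0$. So $\Delta$ vanishes in each outer third of a block $B$, and $\Delta'$ vanishes somewhere in $B$. If $B$ has length $d$, it follows that
\[
 |\Delta'|+|\Delta|/d\le C\int_B|v|\quad\text{on }B .
\]
Put $\mathcal E(r):=\int_{-r}^rav^2$, and let $\pm[r,r+d]$ be a pair of blocks. Integrate \eqref{eq:monotone} against a smooth cutoff $\chi$ which equals one on $[-r,r]$ and vanishes outside $[-r-d,r+d]$. Then
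\[
 \mathcal E(r)\le\int(2\chi'\Delta'+\chi''\Delta)v\le C_o\bigl(\mathcal E(r+d)-\mathcal E(r)\bigr),
\]
where $C_o$ does not depend on $q$. Choose $q$ with $(C_o/(1+C_o))^q\le4^{-6}$. Iteration gives $\mathcal E(2\sqrt L)\le CL^{-6}\mathcal E(L)$. As $\Delta'$ has a zero in $[\sqrt L,2\sqrt L]$, we get $\Delta'(0)^2\le CL^{-5}\mathcal E(L)$ on $E$. Since $\|\Delta'(0)\|_4\le C$, this proves \eqref{eq:locality}.

\emph{The covariance.} Let $g$ be an indicator function with $\Var M(g)=O(k_n)$, and let $\bar g\in[0,1]$ be its mean under $P(\cdot\,|A_L^c)$. Then
\[
 Y_L:=\Ex(M(g)\,|\,\mathcal F_L)=M((g-\bar g)1_{A_L}),\qquad\|Y_L\|_2\le C\sqrt{m_nL}.
\]
By \eqref{eq:locality},
\[
 |\Ex D(Y_{4L}-Y_L)|=|\Ex(D-\Ex(D\,|\,\mathcal F_L))Y_{4L}|\le Cm_nL^{-1/2}.
\]
For $L$ of order $k_n/m_n$, we similarly have $\Ex D(M(g)-Y_L)=o(m_n)$. Summing over $L,4L,16L,\ldots$ shows that for fixed $L$,
\begin{equation}
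\label{eq:cross}
 \limsup_n|\Ex DM(g)-\Ex DY_L|/m_n\le CL^{-1/2}.
\end{equation}
For $g=1_{(-\infty,x_n]}$, Proposition~\ref{prop:limit} and \eqref{eq:symm} give $\Ex DY_L/m_n\to-\Ex H'(0)W(L)$. Hence $\delta_*:=-\lim_{L\to\infty}\Ex H'(0)W(L)$ exists, and $\Ex ZD/m_n\to\delta_*$. By \eqref{eq:RE}, the asserted expansion holds with
\[
 \kappa:=2\delta_*-\Ex H'(0)^2 .
\]

\emph{Positivity of $\kappa$.} By \eqref{eq:stein} and \eqref{eq:symm},
\[
 -\Ex H'(0)W(t)\ge\Ex H'(0)^2-\Ex H'(0)H'(t).
\]
The average of the last term over $t\in[0,L]$ is $\Ex H'(0)(H(L)-H(0))/L$, which tends to zero. So $\delta_*\ge\Ex H'(0)^2$, and $\kappa\ge\Ex H'(0)^2>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under \eqref{eq:C}, the bound $|\varphi'|\le2/\sigma_n$ near $x_n$ forces $c_n\sigma_n^2=O(1)$. So $k_n^{4/5}=O(m_n)$ in the setting of either theorem.

Let $\hat x$ be the $F(x_n)$-quantile of $\Fh$, and put $\hat Z:=Z-D$. By Proposition~\ref{prop:moments}, the event $[e(x_n)<1,\ |\hat Z|\le m_n/50]$ fails with probability $O(k_n^{-p})$ for every $p$. On this event $|\hat x-x_n|\le2h_n/13$, and
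\[
 nf(x_n)(x_n-\hat x)=\hat Z\bigl(1+O(e(x_n)+|\hat Z|/k_n)\bigr).
\]
The remainder has $L^p$-norm $O(\sqrt{k_n/m_n})$. It changes the second moment by $O(k_n/\sqrt{m_n})=o(m_n)$. The exceptional event is negligible because the loss is truncated.

The empirical quantile $\tilde x$ has the same expansion with $n(F(x_n)-F(\tilde x))$ in place of $\hat Z$ and a remainder of order one. By the moment formulae for uniform order statistics, the pure and mixed second moments of such variables differ from those of $Z(\cdot)$ by $O(1)$. This proves (a).

For (b), let $y_j:=F^{-1}(1-jp_n)$, $j=1,2,4$. For $i\ne j$ we have $\Ex D(y_i)Z(y_j)=o(m_n(y_1))$. This follows from \eqref{eq:cross} and \eqref{eq:symm}, since the indicator $g$ is then constant on $A_L$. Also $\Ex D(y_i)D(y_j)=o(m_n(y_1))$, because the two limits are centered functions of independent Brownian motions.

Pickands' statistic equals $\gamma$ at the true quantiles. Expand it there and insert the expansions from (a). Up to a common factor, the linear terms of the two estimators have the coefficients
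\[
 (a_1,a_2,a_4)=(1,\,-(1+b)/2,\,b/4),
\]
and the remainders are negligible as before. So the ratio of the mean squared errors is
\[
 1-(\kappa+o(1))\,\frac{\sum_ja_j^2\,m_n(y_j)}{\Var\sum_ja_jZ(y_j)} .
\]
The denominator is asymptotic to $np_n(2+b^2)/4$, and $m_n(y_j)\sim(jnp_n)^{4/5}(\gamma^2(1+\gamma)^2)^{-1/5}$. This is the asserted formula.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\small}
\item Balabdaoui, F., Rufibach, K. and Wellner, J.A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. \emph{Ann. Statist.} \textbf{37}, 1299--1331.
\item B\"ar, M., Duraj, J. and Wachtel, V. (2023). Invariance principles for integrated random walks conditioned to stay positive. \emph{Ann. Appl. Probab.} \textbf{33}, 127--160.
\item Cai, T.T., Low, M.G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} \textbf{41}, 722--750.
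\item Carolan, C. and Dykstra, R. (2001). Marginal densities of the least concave majorant of Brownian motion. \emph{Ann. Statist.} \textbf{29}, 1732--1750.
\item Chen, Y. and Wellner, J.A. (2016). On convex least squares estimation when the truth is linear. \emph{Electron. J. Stat.} \textbf{10}, 171--209.
\item D\"umbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. \emph{Bernoulli} \textbf{15}, 40--68.
\item Dvoretzky, A. (1963). On the oscillation of the Brownian motion process. \emph{Israel J. Math.} \textbf{1}, 212--214.
\item Enchev, O. and Stroock, D.W. (1993). Rademacher's theorem for Wiener functionals. \emph{Ann. Probab.} \textbf{21}, 25--33.
\item Golubev, G.K. and Levit, B.Y. (1996). On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.} \textbf{5}, 1--31.
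\item Groeneboom, P., Jongbloed, G. and Wellner, J.A. (1999). Integrated Brownian motion, conditioned to be positive. \emph{Ann. Probab.} \textbf{27}, 1283--1303.
\item Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2001). A canonical process for estimation of convex functions: the ``invelope'' of integrated Brownian motion $+t^4$. \emph{Ann. Statist.} \textbf{29}, 1620--1652.
\item Isozaki, Y. and Watanabe, S. (1994). An asymptotic formula for the Kolmogorov diffusion and a refinement of Sinai's estimates for the integral of Brownian motion. \emph{Proc. Japan Acad. Ser. A} \textbf{70}, 271--276.
\item Kim, A.K.H., Guntuboyina, A. and Samworth, R.J. (2018). Adaptation in log-concave density estimation. \emph{Ann. Statist.} \textbf{46}, 2279--2306.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} \textbf{30}, 307--358.
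\item McKean, H.P. (1963). A winding problem for a resonator driven by a white noise. \emph{J. Math. Kyoto Univ.} \textbf{2}, 227--235.
\item M\"uller, S. and Rufibach, K. (2009). Smooth tail-index estimation. \emph{J. Stat. Comput. Simul.} \textbf{79}, 1155--1167.
\item Pal, J.K., Woodroofe, M. and Meyer, M. (2007). Estimating a Polya frequency function$_2$. \emph{IMS Lecture Notes Monogr. Ser.} \textbf{54}, 239--249.
\item Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. \emph{Scand. J. Statist.} \textbf{8}, 116--119.
\item Ryter, D.B. and D\"umbgen, L. (2024). On the tails of log-concave density estimators. arXiv:2409.17910.
\item Schaefer, H.H. (1974). \emph{Banach Lattices and Positive Operators}. Springer.
\item Sinai, Ya.G. (1992). Distribution of some functionals of the integral of a random walk. \emph{Theoret. Math. Phys.} \textbf{90}, 219--241.
\item van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
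\item Walther, G. (2002). Detecting the presence of mixing with multiscale maximum likelihood. \emph{J. Amer. Statist. Assoc.} \textbf{97}, 508--513.
\end{list}

\end{document}
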